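# The Price of a Short Path: Sample–Distance Tradeoffs for Lipschitz Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile search locates a threshold on an interval while traveling, on average, $1+\delta$ times the distance to it, with a sample count that grows linearly in $1/\delta$. We ask how far this guarantee extends to its intended application, tracing a boundary in the plane. Suppose that every $L$-Lipschitz boundary must be estimated to accuracy $\varepsilon$ along a path at most $1+\delta$ times as long as the boundary. For deterministic algorithms the optimal number of samples is $\varepsilon^{-1}\exp(\arctan(L)/\sqrt{2\delta})$ up to powers of $\delta$, and a search along logarithmic spirals attains it. Randomization lowers this to $\varepsilon^{-1}\delta^{-C}$. However, every randomized algorithm needs $\varepsilon^{-1}\delta^{-1-c}$ samples for some $c>0$. No algorithm therefore retains the linear tradeoff in the plane.

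## I. Introduction

A mobile sensor pays both for its measurements and for the travel between them. Lipor, Wong, Scavia, Kerkez, and Balzano [1] studied this cost in order to map regions of low oxygen in Lake Erie. Their *quantile search* finds a uniformly distributed threshold $\theta\in[0,1]$ by moving a fraction $1/m$ into the feasible interval at each step. Without noise, its expected travel is $m/(2m-2)$. For $m=1+1/\delta$ this equals $(1+\delta)\mathbb E[\theta]$, and expected error $\varepsilon$ is reached after $O(\delta^{-1}\log(1/\varepsilon))$ samples. On an interval, nearly all wasted travel can thus be removed at a modest price.

The object of interest in a lake, however, is a curve. In [1] it is modeled as the graph of a Lipschitz function and estimated by searching parallel strips, with each search started at the preceding estimate. The distance guarantee applies to a single strip. Its natural counterpart for the whole survey is a path at most $1+\delta$ times as long as the curve. Moving only along and across the strips cannot achieve this, since an axis-parallel path loses a factor $\sqrt2$ on a diagonal boundary.

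In this paper, we study the price of this guarantee over all algorithms, including those that backtrack. The following bounds are on $\varepsilon N$, where $N$ is the number of samples and $\alpha=\arctan L$.

| | Necessary | Sufficient |
|---|---|---|
| Deterministic | $c\,\delta\, e^{\alpha/\sqrt{2\delta}}$ (Theorem 2) | $C\delta^{-3/2}e^{\alpha/\sqrt{2\delta}}$ (Theorem 1) |
| Randomized | $\delta^{-1-c}$ (Theorem 4) | $\delta^{-C}$ (Theorem 3) |

Every deterministic refinement of quantile search therefore pays an exponential price, and we identify the constant in the exponent. One random choice at the start of the survey makes the price polynomial, but nothing makes it linear. The two randomized exponents do not match.

## II. Problem Formulation & Related Work

Fix $L>0$ and let $\alpha=\arctan L$. Let $\mathcal G$ be the class of $L$-Lipschitz functions $g:[0,1]\to\mathbb R$ with $g(0)=0$, and write
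$$\ell(g)=\int_0^1\sqrt{1+g'(x)^2}\,dx\ \ge 1.$$
The vehicle starts at the origin, which lies on the boundary. It adaptively chooses points $(x,y)\in[0,1]\times\mathbb R$, travels between them in straight lines, and observes the labels $\mathbf 1\{y<g(x)\}$. After taking $N$ samples and traveling a distance $D$, it returns an estimate $\hat g$. Noise is treated in Section III-B3.

An *$(\varepsilon,\delta)$-algorithm* is one that satisfies, for every $g\in\mathcal G$,
$$\|\hat g-g\|_\infty\le\varepsilon\quad\text{and}\quad \mathbb E[D]\le(1+\delta)\,\ell(g).$$
The expectation is over the algorithm's own randomness, if any. Our lower bounds are minimax statements, so the hard boundaries depend on $\varepsilon$ and $\delta$.

Throughout, $c$ and $C$ are positive constants that depend only on $L$ and may change from line to line. We assume that $\delta$ is smaller than such a constant and that $\varepsilon\le\delta^3$.

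### A. Related Work

The sample complexity of actively learning boundary fragments is studied in [2], [3], where travel is free. Search on an interval with both query and travel costs appears in [4]. Quantile search was improved by varying its parameter over time [5] and then by the optimal finite-horizon policy of Kearns, Jedynak, and Lipor [6], who again treat the plane through a series of one-dimensional searches. We know of no earlier lower bound on the number of samples needed to follow a boundary within a factor $1+\delta$ of its length.

Several of our tools have precedents. Logarithmic spirals are classical in planar search, including the search for a ray [7]–[9]. A round of our deterministic algorithm resembles a search for a ray with known apex. Our randomized algorithm uses a variant of the bang-bang steering of [10], [11], in which the vehicle turns toward the boundary until its label changes. Randomizing the scale of a search appears in [12]. The principle that a curve's deviations from flatness, summed over scales, are paid for by its length comes from Jones [13]. Our randomized lower bound averages over a prior, as in [14].

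## III. Boundary Search

A label tells the vehicle which side of the boundary it is on, but not how far away the boundary is. To find out, the vehicle must turn, and turning lengthens its path. We first consider deterministic rules for turning and then randomized ones.

### A. Deterministic Boundary Search

A logarithmic spiral of small pitch sweeps through all directions while its length stays close to the distance from its center. It does so only over an enormous range of radii. Algorithm 1 follows such a spiral from each known boundary point to the next. Here $K$ is a sufficiently large constant.

> **Algorithm 1: Spiral Search**
>
> Set $\omega=\delta^{3/2}$ and define $\beta\in(0,\pi/2)$ by $\sec\beta=1+\delta-K\omega$. Set $r_*=\varepsilon/(L+1)$ and $\rho=r_*e^{-\alpha\cot\beta-2}$. The first *anchor* is $P=(0,0)$. While the abscissa of $P$ is at most $1-r_*$:
>
> 1. Sample at $P+(\rho,0)$. Take the sign $+$ below if the label is 1, and $-$ otherwise.
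> 2. For $u=\omega,2\omega,\dots$, sample at $P+\rho e^{u}\big(\cos(u\tan\beta),\pm\sin(u\tan\beta)\big)$ until the label changes. Let $r=\rho e^u$.
> 3. Bisect the vertical interval of half-length $2(L+1)\omega r$ centered at the last sample until the feasible interval has length at most $\omega\rho$. The last sample becomes the new anchor $P$.
>
> Output the step function that keeps the height of each anchor until the next one.

#### 1) Distance Traveled

**Theorem 1.** *Spiral search is a deterministic $(\varepsilon,\delta)$-algorithm with*
$$N\le C\,\varepsilon^{-1}\delta^{-3/2}e^{\alpha/\sqrt{2\delta}}.$$

*Proof.* Suppose that $P$ is within vertical distance $\omega\rho$ of the boundary. Once $u\ge\alpha\cot\beta+1$, the spiral has turned by at least $\alpha+\tan\beta$. It then lies outside the Lipschitz cone at $P$ by at least $\rho\sin(\tan\beta)>\omega\rho$, so the label has changed. Thus $r\le r_*$, and the round advances the abscissa by at least $cr$.

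The last two spiral samples are within $2\omega r$ of each other and have different labels. Hence the interval in step 3 meets the boundary, and the new anchor is again within $\omega\rho$ of it. By induction, the estimation error is at most $Lr_*+\omega\rho\le\varepsilon$.

The round travels at most $r\sec\beta+C\omega r$. The boundary between the two anchors' abscissas has length at least $(1-C\omega)r$. These constants do not depend on $K$, so the ratio is at most $1+\delta$ when $K$ is large.

The round takes at most $C(1+\omega^{-1}\ln(r/\rho))\le Cr/(\omega\rho)$ samples, so $N\le C/(\omega\rho)$. Finally, $\tan\beta\ge\sqrt{2(\delta-K\omega)}$ gives $\alpha\cot\beta\le\alpha/\sqrt{2\delta}+C$. ∎

#### 2) Lower Bound on the Number of Samples

The tiny initial radius $\rho$ is unavoidable. An adversary can place a corner wherever the vehicle meets the boundary, forcing the search to start over.

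**Theorem 2.** *For every deterministic $(\varepsilon,\delta)$-algorithm there is a $g\in\mathcal G$ on which*
$$N\ge c\,\varepsilon^{-1}\delta\,e^{\alpha/\sqrt{2\delta}}.$$

*Proof.* Measure time by distance traveled. For a large constant $K_1$, put
$$\lambda=\delta+\delta^{3/2},\quad \alpha_1=\alpha-\sqrt\delta,\quad \alpha_2=\alpha-2\sqrt\delta,\quad R=\frac{3\varepsilon}{\sqrt\delta},\quad \rho=K_1Re^{-\alpha/\sqrt{2\delta}}<R .$$

**Step 1: Phases.** We build $g$ from left to right. Suppose it is fixed on $[0,x_k]$, where $x_0=0$. If $x_k>1-2R$, extend it by a constant and stop. Otherwise, use coordinates centered at $(x_k,g(x_k))$ and consider the extensions
$$g_1(x)=x\tan\alpha_1,\qquad g_2(x)=\min\big\{g_1(x),\ \max\{x\tan\alpha_2,\ R\tan\alpha_2+L(x-R)\}\big\}.$$
Both are $L$-Lipschitz. They differ by at least $3\varepsilon$ at $x=R$, and they agree for $x\ge2R$ by convexity of the tangent function. When run on $g_1$, the algorithm must therefore sample in
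$$\mathcal Z=\{0<x\le2R,\ \ x\tan\alpha_2\le y\le x\tan\alpha_1\}.$$

In particular, it samples to the right of $x_k$. The location of the first such sample is determined by the part of $g$ already fixed. So is the time $T_k$ at which the vehicle passes $x_k$ on its way there.

If this sample has relative abscissa at most $\rho$, extend $g$ by a constant up to $x_{k+1}=x_k+\rho$. Call this a *short phase*. There are at most $N$ short phases, since each contains a sample.

Otherwise the phase is *long*. Steps 2–4 show that we can then extend $g$ to some $x_{k+1}\ge x_k+\rho$, adding a graph of length $H$, so that
$$T_{k+1}-T_k\ge(1+\lambda)H. \tag{1}$$

**Step 2: Cuts.** We may assume that the vehicle first crosses $x=\rho$ at height at most $0$. Otherwise reflect vertically, which is harmless because nothing in the proof depends on the labels of points exactly on the boundary.

Run the algorithm on $g_1$. Let $\Gamma$ consist of the segment from the origin to $(\rho,0)$, followed by the projection $(\max\{x,0\},\max\{y,0\})$ of the vehicle's path from that crossing until its first sample in $\mathcal Z$. Parametrize $\Gamma$ by arc length $s$. By the corresponding moment, the vehicle has traveled at least $s$ since $T_k$.

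For a given $s$, let $X$ and $Y$ be the largest abscissa and height reached by $\Gamma$ so far. Let $b$ be $X$ minus the current abscissa. For $0<\varphi\le\alpha_1$, the *cut* $(s,\varphi)$ is the function $\min\{x\tan\varphi,Y\}$ on $[0,X]$, and $H$ denotes the length of its graph. The cut is

- *admissible* if $\varphi=\alpha_1$, or if $\Gamma$ stays strictly below the ray of angle $\varphi$ during $(0,s)$;
- *profitable* if $s+b>(1+\lambda)H$.

Given an admissible profitable cut, increase $Y$ slightly, keeping the strict inequality, and use the result to extend $g$. All samples before time $s$ keep the labels they had under $g_1$, so the vehicle follows the same path until then. It needs a further distance $b$ to pass the abscissa $X$. This gives (1), so it remains to find such a cut.

Suppose first that $X>K_2R$ at the end of $\Gamma$, for a large constant $K_2$. Since $\Gamma$ ends within $CR$ of the origin, its length is at least
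$$2\sqrt{X^2+Y^2}-CR\ge\sqrt2\,(X+Y)-CR.$$
The final cut with $\varphi=\alpha_1$ has $H\le X+Y$, so it is profitable even without the term $b$.

We may therefore assume that $X\le K_2R$ throughout. Suppose, for a contradiction, that no admissible cut is profitable.

**Step 3: The path reaches every direction efficiently.** Fix $0<\varphi\le\alpha_2$. Let $Q$ be the first point of $\Gamma$ after time $0$ that lies on the ray of angle $\varphi$, and let $s$ be its time. The cut $(s,\varphi)$ is admissible. Let $A$ be the first point of $\Gamma$ with the same abscissa as $Q$, reached at time $s_A$. Put $w=y_Q-y_A\ge0$ and $v=Y-y_Q\ge0$.

Any point before $Q$ that is higher than $Q$ lies to its right, and so is visited after $A$. Between $A$ and $Q$, the path thus has vertical variation at least $w+2v$ and horizontal variation at least $2b$. Hence
$$s\ge s_A+z,\qquad z:=\sqrt{(w+2v)^2+4b^2}.$$
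Also $H=|Q|+b+v\tan(\varphi/2)$ and $|Q|\le|A|+w\sin\varphi$. Since $\tan(\varphi/2)\le\sin\varphi$ and the cut is not profitable,
$$(s_A-|A|)+(1-\sin\alpha)z\ \le\ s+b-H\ \le\ \lambda H\ \le\ \lambda(|A|+2z).$$
It follows that $s_A\le(1+\lambda)|A|$ and $z\le C\lambda|A|$. The polar angle of $A$ therefore lies in $[\varphi-C_0\lambda,\varphi]$ for a constant $C_0$. Since $\rho\le X\le|A|+z$ and $X\le K_2R$, we also have $\rho/2\le|A|\le CR$.

**Step 4: Efficient turning is slow.** Apply Step 3 with $\varphi=2iC_0\lambda$ for $1\le i\le n=\lfloor\alpha_2/(2C_0\lambda)\rfloor$. This gives points with polar coordinates $(r_i,\theta_i)$ and times $s_i$. Each point lies above the preceding ray, so $s_1<\dots<s_n$. Put
$$e_i=s_i-r_i\le\lambda r_i,\qquad d_i=\theta_i-\theta_{i-1}\in(0,C\lambda],\qquad u_i=\ln(s_i/s_{i-1}).$$
With sums over $2\le i\le n$, we have $\sum d_i\ge\alpha-C\sqrt\delta$ and $U:=\sum u_i\le\ln(CR/\rho)$.

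The law of cosines gives
$$4r_ir_{i-1}\sin^2(d_i/2)\le(s_i-s_{i-1})^2-(r_i-r_{i-1})^2\le2(e_i-e_{i-1})(s_i-s_{i-1}).$$
Dividing by $s_i(s_i-s_{i-1})$ and summing by parts, we get
$$(1-C\lambda)\sum\frac{d_i^2}{e^{u_i}-1}\le2\sum\frac{e_i-e_{i-1}}{s_i}\le2\lambda\Big(1+\sum\big(1-\tfrac{s_{i-1}}{s_i}\big)\Big)\le2\lambda(1+U).$$
Now use $1/(e^u-1)\ge1/u-1/2$, the bound $\sum d_i^2\le C\lambda$, and the Cauchy–Schwarz inequality $\sum d_i^2/u_i\ge(\sum d_i)^2/U$. These yield
$$2\lambda\,U(U+C)\ge(\alpha-C\sqrt\delta)^2,$$
so $U\ge\alpha/\sqrt{2\delta}-C$. For large $K_1$ this contradicts $U\le\ln(CR/\rho)$, which proves (1).

**Step 5: Summing the phases.** A short phase adds length $\rho$ and has $T_{k+1}-T_k\ge\rho$. In the last phase the vehicle may never pass $x_{k+1}$. This loses at most $K_2R$, since we used the term $b$ only when $b\le K_2R$. The final constant piece has length at most $2R$. Therefore
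$$D\ge(1+\lambda)\ell(g)-\lambda N\rho-CR.$$
Since $D\le(1+\delta)\ell(g)$ and $R\le3\delta^{5/2}$, we obtain $\lambda N\rho\ge\delta^{3/2}/2$. Substituting the value of $\rho$ proves the theorem. ∎

#### 3) Sampling Time

The objective in [1] is the total time $T=\gamma N+\eta D$, where $\gamma$ is the time per sample and $\eta$ the time per unit distance. Let $M=\eta\varepsilon/\gamma$ tend to infinity with $\varepsilon\le1/M$. Among deterministic algorithms of accuracy $\varepsilon$, the best worst-case ratio of $T$ to the time $\eta\,\ell(g)$ needed to follow a known boundary is
$$1+\frac{\alpha^2/2+o(1)}{\ln^2M}.$$
To see this, take $\delta=a/\ln^2M$. If $a>\alpha^2/2$, Theorem 1 gives $\gamma N=o(\eta\delta)$. If $a<\alpha^2/2$, a ratio of $1+\delta$ would imply $\varepsilon N\le CM$, contrary to Theorem 2.

### B. Randomized Boundary Search

The adversary of Theorem 2 must know where the vehicle will cross the boundary. A vehicle that turns with a fixed curvature $\kappa$ loses distance on bends whose curvature is comparable to $\kappa$. On much sharper bends it gains distance, because it cuts across them. We choose $\kappa$ at random so that the gains pay for the losses. Here $\nu>0$ is a sufficiently small constant.

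> **Algorithm 2: Random Curvature Search**
>
> Set $\kappa_0=(8L+9)(L+1)/\varepsilon$ and $n=\lceil\log_{1+\nu}(1/\delta)\rceil$. Draw $i\in\{0,\dots,n\}$ with probability $p_i\propto(1+\nu)^i$. Set $\kappa=2^i\kappa_0$, $b=\sqrt\delta/\kappa$, and $x_0=y_0=s_0=0$. For $k=0,1,\dots$, while $x_k\le1-(8L+9)/\kappa$:
>
> 1. For $u=b,\ b+\delta b,\ b+2\delta b,\dots$, sample at $\big(x_k+u,\ y_k+s_ku\pm\kappa(u-b)^2\big)$ until the label changes. The sign is $+$ if the label at $u=b$ is 1, and $-$ otherwise.
> 2. Let $(x_{k+1},y_{k+1})$ be the last sample. Set $t_k=x_{k+1}-x_k$ and $s_{k+1}=(y_{k+1}-y_k)/t_k$.
>
> Output the step function that keeps each height $y_k$ until the next one.

#### 1) Distance Traveled

**Theorem 3.** *Algorithm 2, run with $c\delta$ in place of $\delta$, is an $(\varepsilon,\delta)$-algorithm. It always takes at most $\varepsilon^{-1}\delta^{-C}$ samples.*

*Proof.* It suffices to analyze the algorithm as written and to show $\mathbb E[D]\le\ell(g)+C\delta$. We use only $\varepsilon\le\delta$.

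**Step 1: Accuracy and samples.** Suppose that $|y_k-g(x_k)|\le b/2$ and $|s_k|\le L+1$. When $\kappa u\ge8L+8$, we have $\kappa(u-b)^2\ge(2L+2)u$, so the label has changed. Thus $\kappa t_k\le8L+9$, and the slope of the path is bounded by a constant.

The last two samples have different labels, so $|y_{k+1}-g(x_{k+1})|\le C\delta b\le b/2$. This also gives $|s_{k+1}|\le L+1$. By induction these bounds always hold. The error is at most $L(8L+9)/\kappa+b/2\le\varepsilon$, and $N\le1/(\delta b)\le\varepsilon^{-1}\delta^{-C}$.

Let $m_k$ be the mean of $g'$ over round $k$, that is, over $[x_k,x_{k+1}]$. Since $|s_{k+1}-s_k|=\kappa(t_k-b)^2/t_k$, we have
$$|m_k-s_{k+1}|\le C\delta,\qquad |s_{k+1}-s_k|\le\kappa t_k,\qquad |s_{k+1}-s_k|\ge\kappa t_k/4\ \text{ if }t_k\ge2b. \tag{2}$$

**Step 2: Loss and gain.** Let $F(s)=\sqrt{1+s^2}$. In round $k$ the path is inscribed in a curve whose slope has mean $s_{k+1}$ and varies by at most $2\kappa t_k$. Since $F''\le1$, its length is at most $t_kF(s_{k+1})+2\kappa^2t_k^3$. Since $F''\ge c$ on $[-L,L]$, the boundary over that round has length at least $t_kF(m_k)+c\int_{x_k}^{x_{k+1}}(g'-m_k)^2$.

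Let $v$ interpolate the points $(x_k,s_k)$ linearly and be constant after the last one. By (2), $v$ is $\kappa$-Lipschitz, and $|v-m_k|\le\kappa t_k+C\delta$ on round $k$. The interval left over after the last round has length at most $\varepsilon$. Summing gives
$$D-\ell(g)\le CJ-c\|g'-v\|_2^2+C\delta,\qquad J:=\kappa^2\sum_kt_k^3. \tag{3}$$

Let $h_I$ be the orthonormal Haar function of a dyadic interval $I\subseteq[0,1]$. Put $a_I=|\langle g',h_I\rangle|$ and $\kappa_I=a_I|I|^{-3/2}$, and ignore intervals with $a_I=0$. Then $\sum a_I^2\le L^2$. Since $|\langle v,h_I\rangle|\le\kappa|I|^{3/2}/4$, Bessel's inequality gives
$$\|g'-v\|_2^2\ge\tfrac12\sum_Ia_I^2\,\mathbf 1\{\kappa\le\kappa_I\}. \tag{4}$$

**Step 3: The loss comes from comparable curvatures.** We claim that
$$J\le C\delta+C\sum_Iw_I,\qquad w_I:=a_I^2\min\{\kappa/\kappa_I,\ \kappa_I/\kappa\}^{1/4}. \tag{5}$$
Rounds with $t_k<2b$ contribute at most $4\delta$ to $J$. Rounds with $x_k<t_k/16$ lie in $[0,C/\kappa]$ and contribute at most $C\delta$.

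For any other round $k$, let $j<k$ satisfy $x_j\le x_k-t_k/16<x_{j+1}$. For a fixed $j$, those rounds with $t_k<t_j/4$ lie in $[x_{j+1},x_{j+1}+t_j/2]$, so their cubed lengths sum to at most $t_j^3/32$. All such rounds together contribute at most $J/32$, which we absorb into the left side of (5).

For each remaining round, write $t=t_k$, so that $t/16\le x_k-x_j\le5t$. Define
$$\psi_k=\frac{\mathbf 1_{[x_k,x_{k+1}]}}{t}-\frac{\mathbf 1_{[x_j,x_k]}}{x_k-x_j}.$$
By (2), each of $m_j,\dots,m_{k-1}$ is within $\kappa t/16+C\delta$ of $s_k$, whereas $|m_k-s_k|\ge\kappa t/4-C\delta$. Since $\kappa t\ge2\sqrt\delta$, we get $|\langle g',\psi_k\rangle|\ge\kappa t/8$.

The function $\psi_k$ has mean zero and at most three jumps. Hence $\langle\psi_k,h_I\rangle\neq0$ for at most three intervals $I$ of each length. For each of them, the support of $\psi_k$ contains an endpoint or the midpoint of $I$. With $r=|I|/t$, we have $|\langle\psi_k,h_I\rangle|\le C|I|^{-1/2}\min\{r,1\}$. Parseval's identity now gives
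$$c\le\sum_I\frac{\kappa_I}{\kappa}\min\{r^2,r\},$$
where the sum is over these intervals.

Over the same intervals, $\sum_I\min\{r,1/r\}^{1/8}\le C$. So one of them satisfies either $r\le1$ and $\kappa_I/\kappa\ge cr^{-15/8}$, or $r>1$ and $\kappa_I/\kappa\ge cr^{-9/8}$. In both cases
$$w_I=\kappa^2t^3r^3\min\big\{(\kappa_I/\kappa)^{7/4},(\kappa_I/\kappa)^{9/4}\big\}\ge c\,\kappa^2t^3\max\{r,1/r\}^{1/4}.$$
Charge round $k$ to this $I$. Rounds charged to $I$ with $t_k\in[\tau,2\tau)$ are disjoint and lie within $12\tau$ of one of three points, so there are at most $C$ of them. Summing over $\tau=2^l|I|$, $l\in\mathbb Z$, shows that the total charge to $I$ is at most $Cw_I$. This proves (5).

**Step 4: Averaging over $\kappa$.** Let $i_I=\lfloor\log_2(\kappa_I/\kappa_0)\rfloor$. By (3)–(5),
$$\mathbb E[D]-\ell(g)\le C\delta+\sum_Ia_I^2\Big(C\sum_{i=0}^np_i2^{-|i-i_I|/4}-c\sum_{i\le i_I}p_i\Big).$$
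Let $j$ be the point of $\{0,\dots,n\}$ nearest to $i_I$. If $1+\nu\le2^{1/8}$, the first inner sum is at most $Cp_j$, with $C$ independent of $\nu$. The second is at least $\sum_{i<j}p_i=(p_j-p_0)/\nu$. For a small enough constant $\nu$, the expression in parentheses is therefore at most $Cp_0\le C(1+\nu)^{-n}\le C\delta$. Since $\sum a_I^2\le L^2$, the theorem follows. ∎

#### 2) Lower Bound on the Number of Samples

Randomization does not restore the linear tradeoff, even if occasional failure is allowed.

**Theorem 4.** *Suppose that a randomized algorithm satisfies $\mathbb P(\|\hat g-g\|_\infty>\varepsilon)\le\delta$ and $\mathbb E[D]\le(1+\delta)\ell(g)$ for every $g\in\mathcal G$. Then for some $g\in\mathcal G$,*
$$\mathbb E[N]\ge\varepsilon^{-1}\delta^{-1-c}.$$

Taking $\varepsilon=\delta^3$ rules out every bound of the form $\varepsilon^{-1}\delta^{-1}\operatorname{polylog}(1/\varepsilon)$.

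The idea is to let the direction of the boundary perform a random walk with a weak restoring drift at every scale. The drift permits larger steps than an ordinary walk could take within the Lipschitz constraint. It also makes the boundary slightly predictable, and we must show that the vehicle cannot profit from this.

Let $h,\sigma_0>0$, let $0<\mu\le1/10$, and put $t_j=2^jh$. We define random *profiles* $Z_j$ on $[0,t_j)$, with terminal values $X_j=Z_j(t_j-)$ and $\sigma_j^2=\mathbb E[X_j^2]$. The profile $Z_0$ is the constant $\pm\sigma_0$, with a fair sign. Given independent copies $Z,Z'$ of $Z_j$ with terminal values $X,X'$, set
$$Z_{j+1}(x)=\begin{cases}Z(x),&x<t_j,\\[2pt] X+Z'(x-t_j)-\mu\sigma_j\operatorname{sgn}(X)\,\dfrac{x-t_j}{t_j},&x\ge t_j.\end{cases}$$
We call the last term a *ramp*. Each $Z_j$ has the same law as $-Z_j$.

**Lemma 1.** *For every sufficiently small $\mu$ there is a $q\in(0,1/4)$ such that, for all $j$ and all even $k\ge4$,*
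$$1.8\le\frac{\sigma_{j+1}^2}{\sigma_j^2}\le2^{1-4q},\qquad \mathbb E\sup|Z_j|^k\le C_k\sigma_j^k,\qquad \mathbb E\Big(\frac1{t_j}\int Z_j\Big)^2\ge c\,\sigma_j^2 .$$
*The constants $C_k$ and $c$ do not depend on $\mu$, and none of the constants depends on $h$ or $\sigma_0$.*

*Proof.* We have $X_{j+1}=\tilde X+X'$ with $\tilde X=X-\mu\sigma_j\operatorname{sgn}X$. Thus
$$\sigma_{j+1}^2=2\sigma_j^2-2\mu\sigma_j\mathbb E|X|+\mu^2\sigma_j^2\,\mathbb P(X\ne0)\ge1.8\,\sigma_j^2. \tag{6}$$
Odd moments vanish, and $|\tilde X|\le\max\{|X|,\sigma_j\}$. If the normalized even moments of order below $k$ are bounded, the binomial theorem gives $\mathbb EX_{j+1}^k\le2\,\mathbb EX_j^k+C_k\sigma_j^k$. Since $1.8^{k/2}>2$, induction on $k$ yields $\mathbb EX_j^k\le C_k\sigma_j^k$. Hölder's inequality then gives $\mathbb E|X_j|\ge c\sigma_j$, and (6) gives $\sigma_{j+1}^2\le(2-c\mu)\sigma_j^2$ for small $\mu$.

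Next, $\sup|Z_{j+1}|\le\max\{\sup|Z|,\sup|Z'|\}+|X|+\sigma_j$. Hence
$$\big\|\sup|Z_{j+1}|\big\|_k\le2^{1/k}\big\|\sup|Z_j|\big\|_k+C_k\sigma_j,$$
and $2^{1/k}<\sqrt{1.8}$ gives the second claim.

Finally, let $A,A'$ be the means of $Z,Z'$ over their domain, and let $Y=X-\frac12\mu\sigma_j\operatorname{sgn}X$. Twice the mean of $Z_{j+1}$ is $A'+(A+Y)$. Its second moment is $\mathbb EA^2+\mathbb E(A+Y)^2\ge\frac12\mathbb EY^2\ge c\sigma_j^2$. ∎

*Proof of Theorem 4.* We choose a small constant $b$, then a small constant $\mu$, then a large constant $K$, and finally take $\delta$ small. The constants in (7)–(13) do not depend on $b$, $\mu$, or $K$.

**Step 1: The prior.** Let $n$ be the largest integer with $2^{-(1-2q)n}\ge K\delta$, so that $1/(2K\delta)\le2^n\le\delta^{-2}$. Put $r_0=6\varepsilon(1+1/L)$ and $a_j=\sigma_jt_j$. Choose $\sigma_0$ and $h$ so that $\sigma_n=2^{-qn}$ and $a_n=4r_0$. By Lemma 1,
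$$\sigma_0^2\ge K\delta,\qquad \frac1h=\frac{2^{(1-q)n}}{4r_0},\qquad 4r_0\le t_n\le\delta. \tag{7}$$

Let $x_*$ be a multiple of $t_n$ in $[1-2t_n,1-t_n]$. For $0\le j\le n$, divide $[0,x_*)$ into *blocks* of level $j$ and length $t_j$. Blocks of level 0 are *cells*, and blocks of level $n$ are *top blocks*. Set $S(0-)=0$. On the top block starting at $u$, let
$$S(x)=S(u-)+Z(x-u)-\mu\sigma_n\operatorname{sgn}(S(u-))\,\frac{x-u}{t_n},$$
where $Z$ is a fresh copy of $Z_n$. We call the last term the *top ramp*.

Let $\bar S$ be $S$ clipped to $[-b,b]$. Define $g$ by $g(0)=0$ and $g'=\bar S/\sqrt{1-\bar S^2}$ on $[0,x_*)$, with $g'=0$ afterward. For small $b$ we have $|g'|\le\min\{L,1\}/2$.

Call a top block *clipped* if $|S|$ exceeds $b$ on it or at $u-$. This has probability at most $\delta^3$, as we now check. If $S(u-)>a\sigma_n$, go back to the last top block boundary at which the left limit of $S$ was nonpositive. For some $l\ge1$, the last $l$ terminal values then sum to more than $(a+(l-2)\mu)\sigma_n$. By Lemma 1 and independence, the $k$th moment of this sum is at most $C_kl^{k/2}\sigma_n^k$. Markov's inequality, summed over $l$, gives $\mathbb P(|S(u-)|>a\sigma_n)\le C_{k,\mu}a^{1-k/2}$ for $a\ge1$. The same tail bound holds for $\sup|Z|$. Now take $a=b2^{qn}/3$ and $k$ large.

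From here on, expectations are over both $g$ and the algorithm. We assume $\mathbb E[N]\le1/(4h)$ and derive a contradiction. This suffices, because $1/(4h)\ge c\,\varepsilon^{-1}\delta^{-1-q}$ by (7).

**Step 2: An identity for the distance.** Let $\Gamma$ be the vehicle's path until it first reaches abscissa $x_*$, and let $D'$ be the length of the rest. If the algorithm stops earlier, complete $\Gamma$ by a horizontal run to $x_*$.

Parametrize $\Gamma$ by arc length and put $e=y-g(x)$. Let $\psi$ be the angle between the velocity and the boundary's unit tangent $(\sqrt{1-\bar S^2},\bar S)$ at the current abscissa. Then $\cos\psi=\dot x\sqrt{1+g'^2}+\bar S\dot e$, so
$$|\Gamma|=\int_0^{x_*}\!\sqrt{1+g'^2}\,dx+W+\int_\Gamma\bar S\,de,\qquad W:=\int_\Gamma(1-\cos\psi)\,ds. \tag{8}$$
We call $W$ the *waste*.

For a set $E$ of times, let $W(E)$ be the waste and $V(E)$ the variation of $e$ during $E$. Since $b$ is small, we have $\dot x\ge\frac12-C(1-\cos\psi)$ and $|\dot e|\le2\sqrt{1-\cos\psi}$. Therefore
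$$|E|\le2\int_E\dot x\,ds+CW(E),\qquad V(E)\le2\sqrt{|E|\,W(E)}. \tag{9}$$

Let $\tau(x)$ be the time at which $\Gamma$ first reaches abscissa $x$, and let $e_x=e(\tau(x))$. For a block $B=[u,v)$ of level $j$, let $W(B)$ and $V(B)$ refer to the times $[\tau(u),\tau(v)]$. Then (9) implies
$$\sigma_jV(B)\le C\big(W(B)+\sigma_j^2|B|\big),\qquad V(B)\ge c\,a_j\ \Longrightarrow\ W(B)\ge c'\sigma_j^2|B|, \tag{10}$$
where $c'>0$ depends on $c$.

**Step 3: The vehicle is rarely far from the boundary.** Fix $g$ and $x\in[r_0,1]$. Adding a tent of height $3\varepsilon$ and slopes $\pm L/2$ centered at $x$ gives another member of $\mathcal G$. Unless some sample lies within $r_0$ of $(x,g(x))$, the runs on these two boundaries coincide and one of them fails. Such a sample therefore exists with probability at least $1-2\delta$. Taking $x=1$ shows that the added horizontal run has expected length at most $2\delta$.

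Let $\mathcal B=\{x\le x_*:|e_x|>a_n\}$. Suppose that $x\in\mathcal B$ and that such a sample lies on $\Gamma$. Between $\tau(x)$ and the time of that sample, $e$ changes by at least $2r_0$, while the abscissa changes by at most $r_0$. If this part of the path stays in the slab of abscissas $[x-2r_0,x+2r_0]$, then (9) shows that it wastes at least $cr_0$ there. Otherwise it moves leftward by at least $r_0$ within the slab, which also wastes at least $cr_0$. Integrating over $x$ shows that these $x$ have measure at most $CW$. Samples taken after $\Gamma$ ends account for a set of measure at most $D'+r_0$. Hence
$$\mathbb E|\mathcal B|\le C\,\mathbb E[W+D']+C\delta.$$

Let $\tilde e_x$ be $e_x$ clipped to $[-a_n,a_n]$. Let $E$ consist of all times that are not first passages, together with the first passages of points of $\mathcal B$. Then $\int_E\dot x\,ds=|\mathcal B|$, so $V(E)\le C(|\mathcal B|+W)$ by (9). The integrals $\int_\Gamma\bar S\,de$ and $\int_{[0,x_*)}\bar S\,d\tilde e_x$ agree outside $E$, so they differ by at most $2bV(E)$.

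Integrate the second integral by parts, noting that $\tilde e_x$ is left-continuous and $\bar S$ is right-continuous. The boundary term is at most $a_n$ in absolute value. The variation of $S$ over a top block is at most $C2^n$, so replacing $\bar S$ by $S$ changes the expectation by at most $Ca_n2^n\delta^3/t_n\le C\delta$. For small $b$, (8) now gives
$$\mathbb E[D-\ell(g)]\ge\tfrac34\,\mathbb E[W]-\mathbb E\int\tilde e_x\,dS(x)-C\delta. \tag{11}$$

**Step 4: Waste caused by lack of information.** Let $\mathcal F_u$ be generated by the algorithm's randomness and the signs of the cells to the left of $u$. It determines $e_u$ and the run up to time $\tau(u)$. Put $W^+(B)=W(B)+|B|$ if $B$ lies in a clipped top block, and $W^+(B)=W(B)$ otherwise. This quantity is additive over blocks, and its total $W^+$ satisfies $\mathbb E[W^+]\le\mathbb E[W]+\delta^3$.

Let $B=[u,v)$ have level $j$, and let $y$ be $\mathcal F_u$-measurable. We claim that, with conditional probability at least $c$, either $|g(v)-y|\ge ca_j$ or $B$ lies in a clipped top block.

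On $B$ we can write $S=S_0+Z$, where the function $S_0$ is $\mathcal F_u$-measurable and $Z$ is an independent copy of $Z_j$. By Lemma 1 and the Paley–Zygmund and Markov inequalities, the event
$$\Big|\int Z\Big|\ge ca_j,\qquad \sup|Z|\le C\sigma_j$$
has probability at least $c$. On this event, if neither $S_0+Z$ nor $S_0-Z$ leaves $[-b,b]$, the two resulting values of $g(v)$ differ by at least $2|\int Z|-Cb^2\int|Z|\ge ca_j$. The event and the law of $Z$ are invariant under $Z\mapsto-Z$, so the claim follows.

We apply the claim in two situations, both determined by $\mathcal F_u$.

- Call $B$ *blind* if $|e_u|\ge a_j$. If $e$ vanishes during $[\tau(u),\tau(v)]$, then $V(B)\ge a_j$. Otherwise every label in that period equals $\mathbf 1\{e_u<0\}$. The vehicle then reaches $v$ at the $\mathcal F_u$-measurable height $y^*$ found by feeding it those labels (set $y^*=0$ if that run never reaches $v$). In this case $V(B)\ge|e_v-e_u|=|g(v)-(y^*-e_u)|$.
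- Call a cell *skipped* if the first sample at or after time $\tau(u)$ has abscissa at least $v$, or if there is no such sample. The height at which the vehicle reaches $v$ is again $\mathcal F_u$-measurable, and the same bound on $V(B)$ holds.

In both situations, the claim and (10) give
$$\mathbb E[W^+(B)\mid\mathcal F_u]\ge c\,\sigma_j^2|B|. \tag{12}$$
Every cell that is not skipped contains a sample. Since $\mathbb E[N]\le1/(4h)$, the skipped cells have expected total length at least $1/2$. Thus $\mathbb E[W^+]\ge c\sigma_0^2$.

Call a block $B$ of level $j$ *active* if it is blind, or $V(B)\ge a_j$, or $j=0$. The maximal active blocks partition $[0,x_*)$. Let $\Sigma$ be the sum of $\sigma_j^2|B|$ over them. Cells contribute at most $\sigma_0^2$, and blocks with $V(B)\ge a_j$ contribute at most $CW$ by (10). The rest are blind and have no blind ancestor. Blocks with that property are disjoint, and the property is determined by $\mathcal F_u$, so we may sum (12) over them. We conclude that
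$$\sigma_0^2+\mathbb E[\Sigma]\le C\,\mathbb E[W^+]. \tag{13}$$

**Step 5: The gain from the drift is small.** The measure $dS$ consists of the ramps and of a fair jump $\pm\sigma_0$ at the start $u$ of each cell. The jump is independent of $\tilde e_u$, so it contributes nothing to the expectation in (11).

Each block $B=[u,v)$ of level $j\ge1$ carries a ramp on its right half. Its sign is symmetric and independent of $\mathcal F_u$. We may therefore subtract any $\mathcal F_u$-measurable bounded constant $z_B$ from $\tilde e_x$ without changing the ramp's expected contribution. Take $z_B=\tilde e_u$ if $B$ is blind and $z_B=0$ otherwise. For a top ramp, always take $z_B=0$. Each ramp then contributes at most
$$2\mu\,\frac{\sigma_j}{t_j}\int_B|\tilde e_x-z_B|\,dx,$$
and in every case $|\tilde e_x-z_B|\le a_j+V(B)$ on $B$.

Fix a maximal active block $B^*$ of level $i$. Since the $\sigma_j$ grow geometrically, (10) shows that the blocks contained in $B^*$ contribute at most
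$$C\mu\sum_{j\le i}\big(\sigma_j^2|B^*|+\sigma_jV(B^*)\big)\le C\mu\big(\sigma_i^2|B^*|+W(B^*)\big).$$
The blocks strictly containing $B^*$, if any, are inactive, so they have $z_B=0$. Inactivity of the parent gives $|e_x|\le2a_{i+1}$ on $B^*$. Since $\sigma_j/t_j$ decreases geometrically, the parts of their integrals over $B^*$ contribute at most
$$C\mu\sum_{j>i}\frac{\sigma_j}{t_j}\,a_{i+1}|B^*|\le C\mu\,\sigma_i^2|B^*|.$$

Summing over $B^*$ and using (13), we obtain $\mathbb E\int\tilde e_x\,dS\le C\mu\,\mathbb E[W^+]$. For small $\mu$, (11), (13), and (7) now give
$$\mathbb E[D-\ell(g)]\ge\tfrac12\,\mathbb E[W^+]-C\delta\ge c\sigma_0^2-C\delta\ge(cK-C)\delta.$$
The left side is at most $\delta\,\mathbb E[\ell(g)]\le2\delta$. This is a contradiction for large $K$. ∎

The proof uses the bounds on $D$ and $N$ only after averaging over the prior. The obstruction therefore persists when these costs are measured on average, as the distance is in [1].

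#### 3) Noisy Measurements

Suppose that each label is flipped independently with a known probability $p<1/2$, as in [1]. Theorem 4 holds unchanged, because a randomized algorithm can simulate this noise.

For the upper bound, repeat each measurement of Algorithm 2 $C(1-2p)^{-2}\log(1/\varepsilon)$ times in place and take the majority. Halt if the noiseless bound on the number of sample locations, or the noiseless bound $D\le C$, would be exceeded. By Hoeffding's inequality, all majorities are correct with probability at least $1-c\delta$. After rescaling $\delta$, the requirements of Theorem 4 are met with $(1-2p)^{-2}\varepsilon^{-1}\delta^{-C}\log(1/\varepsilon)$ samples.

## IV. Conclusions & Future Work

The linear tradeoff of quantile search does not extend to the Lipschitz boundaries that motivated it. For deterministic algorithms with noiseless labels, the price of traveling within $1+\delta$ of the boundary's length is $\exp(\arctan(L)/\sqrt{2\delta})$ up to powers of $\delta$. For randomized algorithms it lies between two powers of $1/\delta$, both with exponent strictly greater than one.

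The optimal randomized exponent remains open, and our proofs give no useful numerical value for it. We also do not know whether noise requires the extra logarithmic factor. Finally, the hard boundaries bend at scales far below $\varepsilon$, and it would be useful to know how quickly the price falls under stronger smoothness assumptions.
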